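# Sharp Bayesian Regret for Thompson Sampling in Reinforcement Learning: A Square-Root Law in the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the Bayesian regret of unmodified Thompson Sampling in episodic reinforcement learning grows with the square root of the model dimension, uniformly over priors. For every prior, the regret over $T$ steps is at most $7\sqrt{(1+4\lambda)\kappa dT}$ plus a lower-order term that does not depend on the prior. Here $d$ is the dimension summed over the $H$ layers, $\lambda\le H$ is the value diameter, and $\kappa$ is logarithmic in the number of state-action pairs. A lower bound matches this leading term up to a universal constant. For priors with independent layers we also prove a bound $\widetilde O(\sqrt{H^3dT})$ for all $T$, with no burn-in. These results show that the rate conjectured by Moradipari et al. (2023) needs a correction, and they establish the corrected rate at leading order. In linear and finite mixtures MDPs they replace a factor of the square root of the dimension in earlier prior-uniform bounds by a logarithmic factor. In tabular MDPs they remove every logarithm from the leading term.

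## 1 Introduction

An agent in reinforcement learning (RL) has to collect reward in a Markov decision process (MDP) while it is still learning that process. Thompson Sampling (TS) does this by drawing one MDP from the posterior before each episode and following an optimal policy of the draw. The algorithm has no tuning parameter, and it sees the structure of the problem only through the prior. We ask how much of that structure it exploits.

Moradipari et al. (2023) proposed a strong answer. For priors with independent layers, and under consistency and positivity assumptions, they gave the bound $\widetilde O(\lambda\sqrt{d_{l_1}T})+T_0$. Here $d_{l_1}$ is the Kolmogorov $l_1$-dimension of a convex space of environments. The square root is surprising, since worst-case bounds for linear and mixture models are linear in the dimension. However, $T_0$ comes from Doob's consistency theorem and depends on the prior in an uncontrolled way. They conjectured a prior-independent bound for all $T$, with $\sqrt H$ in place of $\lambda$, and asked for a lower bound involving $\lambda$.

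In this paper we identify the prior-uniform rate. It is $\sqrt{\lambda\kappa dT}$ for $\lambda\ge1$, where $d\le d_{l_1}$. The factor $\kappa$ is at most logarithmic in $H$ and in the bound on occupancy densities, which that work assumed but used only qualitatively. We prove three results.

- **Theorem 1.** TS attains this rate at leading order for every prior, however correlated. No consistency or positivity assumption is needed.
- **Theorem 2.** With independent layers, the square-root law holds for every $T$, at the price of a larger power of $H$. Thus TS needs a number of episodes nearly linear in the dimension.
- **Theorem 3.** No algorithm improves the leading term by more than a universal constant. In particular, both $\sqrt\lambda$ and $\sqrt\kappa$ are necessary.

The usual information-theoretic analysis pays for the dimension twice: in the information ratio and in the entropy of the learning target. Our target is a single run of the optimal policy, whose entropy does not grow with the dimension. The difficulty is that the states visited by TS depend on the unknown transitions, so probability matching no longer describes its exploration. For Theorem 1 we resolve this by linearizing around an earlier posterior sample. For Theorem 2 we show that the next several episodes of TS can serve as repetitions of the current one.

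**Related work.** Osband et al. (2013) gave the first Bayesian regret bound for episodic TS, and Osband and Van Roy (2017) sharpened it for Dirichlet priors. Hao and Lattimore (2022) developed the analysis through mean and surrogate environments, which Moradipari et al. (2023) corrected and refined. Li and Luo (2024) treated linear mixtures with independent layers.

The closest work is Goo and Hong (2026), who obtained the tabular and mixture bounds of Table 1 for arbitrary priors. In the frequentist setting, the bounds of Zhou et al. (2021), He et al. (2023) and Zhao et al. (2026) are also linear in the dimension. The lower bound that makes this dependence optimal uses exponentially many actions (Zhou et al., 2021). For tabular MDPs, Zamir et al. (2026) designed an algorithm whose regret has no logarithmic factor once the number of episodes is large. We obtain the Bayesian counterpart for TS itself.

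**Table 1.** Bayesian regret of TS over $L=T/H$ episodes, for $\lambda\ge1$. Logarithms, including $\log(SA)$, are omitted.

| Reference | Tabular | Linear | Mixtures | Scope |
|---|---|---|---|---|
| Moradipari et al. (2023) | $\lambda\sqrt{SAH^2L}$ | $\lambda\sqrt{d_fSH^2L}$ | $\lambda\sqrt{mH^2L}$ | Independent layers, two assumptions, prior-dependent $T_0$ |
| Li and Luo (2024) | – | – | $m\sqrt{H^4L}$ | Independent layers |
| Goo and Hong (2026) | $\sqrt{SAH^3L}$ | – | $m\sqrt{H^3L}$ | Any prior, leading term |
| Theorem 1 | $\sqrt{\lambda SAH^2L}$ | $\sqrt{\lambda d_fH^2L}$ | $\sqrt{\lambda mH^2L}$ | Any prior, leading term |
| Theorem 2 | $\sqrt{SAH^5L}$ | $\sqrt{d_fH^5L}$ | $\sqrt{mH^5L}$ | Independent layers, all $L$ |

Several of our tools come from bandits. The square-root law for TS in linear bandits is due to Russo and Van Roy (2016). General potentials in Bayesian analysis, and their link to mirror descent, appear in Lattimore and Szepesvári (2019), Zimmert and Lattimore (2019), and Bubeck and Sellke (2020). We use the potentials of Audibert and Bubeck (2009), tuned as in Eldowa et al. (2023), and a weighted form of the estimator of Dani et al. (2007). Our auxiliary run resembles the ghost sample of Neu and Olkhovskaya (2020).

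From RL we take the total variance argument (Azar et al., 2017), reference value functions (Zhang et al., 2020), and coverability (Xie et al., 2023). Goo and Hong (2026) also isolate a difference of value functions as a lower-order term.

## 2 Preliminaries

### 2.1 Finite-horizon MDP

The state and action sets are finite, of arbitrary sizes $S$ and $A\ge2$. We write $z=(h,s,a)$ for a state-action pair in layer $h\in[H]$. An environment $\mathcal E$ assigns to each $z$ a next-state law $P^{\mathcal E}(\cdot|z)$ and a reward law on $[0,1]$ with mean $r^{\mathcal E}(z)$. The reward and the next state are drawn independently. Every episode starts from the same state.

The value function of a policy $\pi$ is $V^{\mathcal E}_{h,\pi}$, with $V^{\mathcal E}_{H+1,\pi}=0$. For $h=1$ it is always evaluated at the initial state. The probability that $\pi$ visits $z$ is $\mu^{\mathcal E}_\pi(z)$.

The optimal policy $\pi^*_{\mathcal E}$ is computed by backward induction, with ties broken by a fixed order on actions. Its value function is $V^{\mathcal E}_h$. Its decisions in layer $h$ depend only on layers $h,\dots,H$ of $\mathcal E$.

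### 2.2 Bayesian regret

The true environment $\mathcal E$ is drawn from a known prior $\rho$ on a class $\Theta$. Let $\mathcal D_\ell$ be the history before episode $\ell$, including the earlier samples of TS. In episode $\ell$, TS draws $\mathcal E_\ell$ from the posterior, plays $\pi^\ell=\pi^*_{\mathcal E_\ell}$, and visits $z^\ell_1,\dots,z^\ell_H$. Its Bayesian regret is
$$\mathfrak{BR}_L=\sum_{\ell=1}^L\mathfrak R_\ell,\qquad \mathfrak R_\ell=\mathbb E\big[V^{\mathcal E}_1-V^{\mathcal E}_{1,\pi^\ell}\big].$$
Given $\mathcal D_\ell$, the environments $\mathcal E$ and $\mathcal E_\ell$ are independent and identically distributed. Subtracting Bellman equations, as in Osband et al. (2013), gives
$$\mathfrak R_\ell=\mathbb E\big[V^{\mathcal E_\ell}_{1,\pi^\ell}-V^{\mathcal E}_{1,\pi^\ell}\big]=\mathbb E\sum_{h=1}^H\Big[r^{\mathcal E_\ell}-r^{\mathcal E}+(P^{\mathcal E_\ell}-P^{\mathcal E})V^{\mathcal E_\ell}_{h+1}\Big](z^\ell_h).\tag{1}$$

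### 2.3 Notations

We write $\mathbb E_\ell$ and $\mathbb P_\ell$ for conditioning on $\mathcal D_\ell$, $\mathbb I$ for mutual information, and $\mathrm{TV}$ for total variation distance. The difference of two environments is the pair $K=(K^P,K^r)$ of differences of transition kernels and of mean rewards. For such pairs and their linear combinations we put
$$|K(z)|=\tfrac12\|K^P(\cdot|z)\|_1+|K^r(z)|.$$
Finally, $\Lambda=H\log(SA)$.

## 3 Bayesian RL problems

**Definition 1.** A *Bayesian RL problem* is a pair $(\Theta,\rho)$. Let $\theta_h$ denote the transition and reward laws of $\mathcal E$ in layer $h$. The problem has *independent layers* if $\theta_1,\dots,\theta_H$ are independent under $\rho$. Dependence within a layer is unrestricted.

**Definition 2.** We consider three kinds of classes.

- The problem is *tabular* if $\Theta$ is unrestricted.
- It is *linear* (Jin et al., 2020) if, in each layer, the functions $P^{\mathcal E}(s'|\cdot)$ and $r^{\mathcal E}(\cdot)$ lie in the span of $d_f$ known features.
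- It is a *finite mixtures* problem if, in each layer, $(P^{\mathcal E},r^{\mathcal E})$ is a linear combination of $m$ known pairs.

The last kind includes linear mixture MDPs and the restricted finite mixtures of Moradipari et al. (2023).

## 4 Surrogate learning

We first define the dimension that governs the regret.

**Definition 3.** Let $\mathcal K_h$ be the linear span of the differences of members of $\Theta$, restricted to layer $h$. Let $\Phi_h$ be the span of the functions $K^P(s'|\cdot)$ and $K^r(\cdot)$ for $K\in\mathcal K_h$. Set
$$d_h=\min\{\dim\mathcal K_h,\dim\Phi_h\},\qquad d=\sum_hd_h,\qquad D=\sum_h\dim\mathcal K_h .$$

Clearly $d\le\min\{D,SAH\}$. We assume $d\ge1$, since otherwise the regret is zero.

**Definition 4.** The coverability of $\Theta$ and the associated logarithmic factor are
$$C_{\rm cov}=\sup_{\mathcal F\in\Theta}\max_h\sum_{s,a}\max_\pi\mu^{\mathcal F}_\pi(h,s,a),\qquad \kappa=2+\log\min\Big\{\frac{SAH}{d},\,HC_{\rm cov}\Big\}.$$

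The dimension $d_{l_1}$ of Moradipari et al. (2023) is a sum over layers, and over transition and reward laws. Each summand is $\limsup_{\varepsilon\to0}\log N(\varepsilon)/\log(1/\varepsilon)$, where $N(\varepsilon)$ is a covering number for the distance $\max_z\|\cdot\|_1$. Their constant $M_d$ is a uniform bound on occupancy densities with respect to a fixed probability measure.

**Lemma 1.**

(i) If $\Theta$ is convex, then $D\le d_{l_1}$.

(ii) We have $C_{\rm cov}\le\min\{SA,A^H,M_d\}$. In a linear problem, $C_{\rm cov}\le d_fA$.

**Remark 1.** The conjecture of Moradipari et al. (2023) is stated as
$$\mathfrak{BR}_L=O\Big(\inf_{\varepsilon>0}\big[\sqrt{H\log K_{\rm surr}(\varepsilon)\,T}+L\varepsilon\big]\Big).$$
Here $K_{\rm surr}(\varepsilon)$ counts the cells of a partition within which an optimal policy loses at most $\varepsilon$ in value. This literal form already fails for $H=1$. Grouping bandits by their best arm and its rounded mean gives $K_{\rm surr}(\varepsilon)\le A(1+1/\varepsilon)$. The regret would then be $O(\sqrt{L\log(AL)})$, contradicting the $\Omega(\sqrt{AL})$ bound of Auer et al. (2002) at $L=A$. The substantive question is whether the resulting rate $\sqrt{Hd_{l_1}T}$ holds.

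We therefore use a different learning target. Let $X=(X_1,\dots,X_H)$ be the pairs visited in one run of $\pi^*_{\mathcal E}$ in $\mathcal E$. This run is independent of the interaction given $\mathcal E$, and the agent never sees it. Its entropy is at most $\Lambda$.

Write $\theta_{-h}$ for all layers other than $h$, and $(P_h,r_h)$ for the transitions and mean rewards of $\mathcal E$ in layer $h$. Our surrogate for that layer is its posterior mean given $\theta_{-h}$ and $X_{\le h}$. It differs from the ordinary posterior mean by
$$K_{\ell,h}=\mathbb E_\ell\big[(P_h,r_h)\mid\theta_{-h},X_{\le h}\big]-\mathbb E_\ell\big[(P_h,r_h)\big]\in\mathcal K_h.$$

**Lemma 2.** Suppose the layers are independent, and let $I_{\ell,h}=\mathbb E|K_{\ell,h}(z^\ell_h)|^2$. Then $\sum_{\ell\ge1}I_{\ell,h}\le2\Lambda$ for every $h$.

Both lemmas are proved in Appendix A.

## 5 Bayesian regret bounds for Thompson Sampling

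### 5.1 General Bayesian regret bounds

**Definition 5.** The value diameter of $\mathcal E$ is $\lambda_{\mathcal E}=\max_h\big(\max_sV^{\mathcal E}_h(s)-\min_sV^{\mathcal E}_h(s)\big)$. We set $\lambda=\mathbb E\lambda_{\mathcal E}\le H$.

This is at most the value diameter of Moradipari et al. (2023), who add the range of the rewards and take a root mean square.

**Theorem 1.** There is a universal constant $c$ such that, for every Bayesian RL problem and every $L\ge1$,
$$\mathfrak{BR}_L\le 7\sqrt{(1+4\lambda)\,\kappa\,d\,T}+\big(HD\kappa\log(eL)\big)^{c}L^{3/7}.$$

For convex $\Theta$, Lemma 1 bounds the first term by $O\big(\sqrt{Hd_{l_1}T\log(eHM_d)}\big)$. The second term takes the place of $T_0$ and is the same for all priors.

The proof is in Appendix B. We freeze an early sample $\mathcal E^\circ$ and consider the occupancy vector $x^*$ of the true optimal policy *in the frozen environment*. Its posterior means $x_\ell$ form a martingale. Up to lower-order terms, the regret is $\sum_\ell\mathbb E\langle x_{\ell+1}-x_\ell,\hat g_\ell\rangle$, where $\hat g_\ell$ estimates the Bellman backups from episode $\ell$ alone. The second moment of this estimate contributes $d$, and the total movement of the martingale contributes $\kappa$.

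The next result has no remainder and no dependence on $D$.

**Theorem 2.** There is a universal constant $c$ such that, for every Bayesian RL problem with independent layers and every $L\ge1$,
$$\mathfrak{BR}_L\le c\sqrt{H^3\,d\,T\,\log(SA)\log(2L)}.$$

The proof is in Appendix C. The regret is governed by $K_{\ell,h}$ at the pair $X_h$, whereas Lemma 2 controls it at the pair visited by TS. To connect the two, we look at the following $n$ episodes and keep those whose paths have had stable posterior probabilities. These behave like repetitions of episode $\ell$, and the posterior probabilities of $X$ itself can be unstable only rarely.

**Theorem 3.** Let $S_0,k\ge1$, $\lambda_0\ge2$ and $H\ge4\lambda_0$ be integers. There is a convex class $\Theta$ with
$$S=S_0+2,\qquad A=2^k,\qquad d=d_{l_1}=S_0kH,\qquad \kappa\le4k,\qquad \sup_{\mathcal E\in\Theta}\lambda_{\mathcal E}\le\lambda_0+4,$$
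that has the following property. For every $L\ge S_0k^2\lambda_0$, there is a prior with independent layers under which every algorithm has Bayesian regret at least
$$\tfrac1{107}\sqrt{\lambda_0\,k\,d\,T}.$$

The proof is in Appendix D. On this class, the leading term of Theorem 1 is at most $50\sqrt{\lambda_0kdT}$, so the two bounds agree up to a universal constant.

**Remark 2.** Take $S_0=1$ and $L=k^2\lambda_0$, and let $k$ grow. Theorem 3 then excludes every prior-uniform bound of the form $\sqrt{Hd_{l_1}T}\,\mathrm{polylog}(H,d_{l_1},T)$. The factor $\kappa$ is therefore a necessary correction to the conjectured rate.

### 5.2 Applications

The corollaries follow by substitution, using Lemma 1 and the fact that $x\mapsto x(2+\log(SAH/x))$ increases on $[1,SAH]$. The notation $\widetilde O$ hides logarithms of $S$, $A$ and $L$.

**Tabular RL.** Here $d\kappa\le2SAH$.

**Corollary 1.** For every prior on tabular MDPs,
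$$\mathfrak{BR}_L\le10\sqrt{(1+4\lambda)SAH^2L}+\mathrm{poly}(S,A,H,\log L)\,L^{3/7}.$$
With independent layers, $\mathfrak{BR}_L=\widetilde O(\sqrt{SAH^5L})$ for all $L$.

The leading term is at most $23\sqrt{SAH^3L}$. It matches the minimax lower bound of Domingues et al. (2021) with no logarithmic loss.

**Linear RL.** Here $d\le d_fH$ and $C_{\rm cov}\le d_fA$.

**Corollary 2.** For every prior on linear MDPs,
$$\mathfrak{BR}_L\le O\Big(\sqrt{(1+\lambda)d_fH^2L\log(d_fAH)}\Big)+\mathrm{poly}(d_f,S,H,\log A,\log L)\,L^{3/7}.$$
With independent layers, $\mathfrak{BR}_L=\widetilde O(\sqrt{d_fH^5L})$ for all $L$.

Moradipari et al. (2023) found an error in the linear MDP analysis of Hao and Lattimore (2022), and expected the complexity of the unknown measures to enter the regret. That complexity can be of order $d_fS$ per layer. The second bound shows that, with independent layers, it costs at most a logarithm.

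**Finite mixtures RL.** Here $d\le D\le mH$.

**Corollary 3.** For every prior on finite mixtures,
$$\mathfrak{BR}_L\le O\Big(\sqrt{(1+\lambda)mH^2L\log(SA)}\Big)+\mathrm{poly}(m,H,\log(SA),\log L)\,L^{3/7}.$$
With independent layers, $\mathfrak{BR}_L=\widetilde O(\sqrt{mH^5L})$ for all $L$.

This improves the leading term of Goo and Hong (2026) by a factor of order at least $\sqrt{m/\log(SA)}$. Their bound can be better when $SA$ is superexponential in $m$.

## 6 Conclusions

Uniformly over priors, the regret of TS has leading order $\sqrt{\lambda\kappa dT}$, and no algorithm has a better guarantee in these parameters. The square-root dependence on the dimension therefore holds in finite time, and the entropy of the model class enters only at lower order.

**Limitations.** We do not obtain the sharp power of $H$ for all $T$. Theorem 2 exceeds $\sqrt{HdT}$ by a factor $H$ and logarithms, and it needs independent layers. The remainder in Theorem 1 is not optimized, and for linear MDPs it is polynomial in $S$. We treat finite state and action sets, an unrestricted policy class, a correct prior, and exact sampling and planning.

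## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** (i) A convex set whose affine hull has dimension at least $j$ contains a $j$-simplex, so its covering numbers are $\Omega(\varepsilon^{-j})$. Its affine dimension is therefore at most its Kolmogorov dimension. Now $\dim\mathcal K_h$ is at most the sum of the affine dimensions of the transition laws and of the reward laws in layer $h$.

(ii) The bounds $SA$ and $M_d$ are immediate. In layer $h$, every occupancy is at most $A^h$ times that of the uniform policy, which gives $A^H$.

For a linear problem, fix a layer. Among its feature vectors, choose a basis of their span with maximal volume, attained at pairs $z_1,\dots,z_j$ with $j\le d_f$. By Cramer's rule, every feature vector has coordinates in $[-1,1]$ in this basis (Awerbuch and Kleinberg, 2008). Hence $P(\cdot|z)\le\sum_iP(\cdot|z_i)$ for all $z$ in the layer. Summing over next states and actions gives $d_fA$. The first layer contributes only $A$. ∎

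**Proof of Lemma 2.** Given $(\mathcal D_\ell,\theta_{-h})$, the sample $\mathcal E_\ell$ and the part of episode $\ell$ up to $z_h^\ell$ are independent of $(\theta_h,X)$. Condition on all of these, and consider the reward and next state that follow $z^\ell_h$.

Their joint law is the posterior mean law, because the posterior is a product over layers. If we also condition on $X_{\le h}$, it becomes the mean law given $(\mathcal D_\ell,\theta_{-h},X_{\le h})$. The total variation between these two laws is at least $|K_{\ell,h}(z^\ell_h)|/2$. Pinsker's inequality and the chain rule give
$$I_{\ell,h}\le2\,\mathbb I(X_{\le h};\mathcal D_{\ell+1}\mid\mathcal D_\ell,\theta_{-h}).$$
The mutual informations sum to at most the entropy of $X_{\le h}$, which is at most $\Lambda$. ∎

## B Proof of Theorem 1

In this appendix, $a\lesssim b$ means $a\le(HD\kappa\log(eL))^cb$ for a universal $c$. We write $O_*(b)$ for a quantity whose absolute value is $\lesssim b$. Set
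$$n=\lceil L^{6/7}\rceil,\qquad\varepsilon=L^{-3/7},\qquad R=L^{2/7}.$$

After each reward, draw a Bernoulli bit whose mean is that reward, and add it to the history. This does not change the posterior. In environment $\mathcal F$, the bit and the next state have law $J^{\mathcal F}(z)=\mathrm{Ber}(r^{\mathcal F}(z))\otimes P^{\mathcal F}(\cdot|z)$. Let $\mathbb P^{\mathcal F}_\pi$ be the law of the states, actions and bits of an episode. Values are expected sums of bits.

Define the squared Hellinger distance
$$\mathsf h^2_z(\mathcal F,\mathcal F')=1-\sum_o\sqrt{J^{\mathcal F}(o|z)J^{\mathcal F'}(o|z)}.$$
Since $\mathsf h^2\le\mathrm{TV}\le\sqrt2\,\mathsf h$, we have
$$\mathrm{TV}\big(J^{\mathcal F}(z),J^{\mathcal F'}(z)\big)\le|(\mathcal F-\mathcal F')(z)|\le\sqrt8\,\mathsf h_z(\mathcal F,\mathcal F').\tag{2}$$
For two laws $P,Q$ of a pair $(U,Y)$, the triangle inequality gives
$$\mathbb E_P\,\mathrm{TV}(P_{Y|U},Q_{Y|U})\le2\,\mathrm{TV}(P,Q).\tag{3}$$

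### B.1 A reference environment

Call $\mathcal F,\mathcal F'\in\Theta$ *close at $\ell$* if $\sum_{i<\ell}\sum_h\mathsf h^2_{z^i_h}(\mathcal F,\mathcal F')\le\beta$. By Lemma 6, we can choose $\beta\lesssim1$ so that the event $G_\ell$ that $\mathcal E$ and $\mathcal E_\ell$ are close at $\ell$ has probability at least $1-4L^{-2}$. Define the width
$$w_\ell(z)=\sup\big\{|(\mathcal F-\mathcal F')(z)|:\ \mathcal F,\mathcal F'\text{ close at }\ell\big\}.$$
Apply Lemma 3(ii), in each layer, to pairs that nearly attain these suprema. By (2), the denominators there are at most $1+8\beta$. Hence, surely,
$$\sum_{\ell\le L}\sum_hw_\ell(z^\ell_h)^2\lesssim1.\tag{4}$$

Let $\delta_\ell=\mathbb E\,\mathrm{TV}(\mathbb P^{\mathcal E}_{\pi^\ell},\mathbb P^{\mathcal E_\ell}_{\pi^\ell})$. Coupling the two episodes step by step gives
$$\delta_\ell\le\mathbb E\sum_hw_\ell(z_h^\ell)+4L^{-2},$$
so $\sum_{\ell\le L}\delta_\ell^2\lesssim1$. By (1), $\mathfrak R_\ell\le H\delta_\ell$. Therefore
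$$\sum_{\ell\le n}\mathfrak R_\ell\lesssim\sqrt n\lesssim L^{3/7},\tag{5}$$
and some deterministic $\ell_0\le n$ has $\delta_{\ell_0}\lesssim\varepsilon$.

Put $\mathcal E^\circ=\mathcal E_{\ell_0}$, and mark its quantities by $\circ$. Its law is $\rho$. From now on, all episode indices range over $n+1,\dots,L$, so $\mathcal E^\circ$ is $\mathcal D_\ell$-measurable.

The pairs $(\mathcal E^\circ,\mathcal E_\ell)$, $(\mathcal E^\circ,\mathcal E)$ and $(\mathcal E,\mathcal E_{\ell_0})$ have the same law. Consequently,
$$\mathbb E\,\mathrm{TV}(\mathbb P^\circ_{\pi^\ell},\mathbb P^{\mathcal E_\ell}_{\pi^\ell})=\delta_{\ell_0},\qquad\mathbb E\big[V_1^\circ-V^\circ_{1,\pi^\ell}\big]=\mathfrak R_{\ell_0}\le H\delta_{\ell_0}.\tag{6}$$
In particular, $\delta'_\ell:=\mathbb E\,\mathrm{TV}(\mathbb P^{\mathcal E}_{\pi^\ell},\mathbb P^\circ_{\pi^\ell})$ is at most $\delta_\ell+\delta_{\ell_0}$, and
$$\sum_\ell\delta'_\ell\lesssim L\varepsilon.\tag{7}$$

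Let $W_{\ell,h}=V^{\mathcal E_\ell}_h-V^\circ_h$. Then
$$|W_{\ell,h}|\le|V^{\mathcal E_\ell}_{h,\pi^\ell}-V^\circ_{h,\pi^\ell}|+(V^\circ_h-V^\circ_{h,\pi^\ell}).$$
Evaluate this at the layer-$h$ state under $\mathbb P^\circ_{\pi^\ell}$. By (3) and (6), the first term has mean at most $2H\delta_{\ell_0}$. The mean of the second is the expected sum of the suboptimality gaps from layer $h$ on, which is at most $H\delta_{\ell_0}$ by (6). Changing to the true environment costs at most $H\delta'_\ell$. Thus
$$\sum_\ell\mathbb E|W_{\ell,h}(s^\ell_h)|\lesssim L\varepsilon.\tag{8}$$

### B.2 Freezing the value function

We claim that
$$\sum_{\ell,h}\mathbb E\big|(P^{\mathcal E_\ell}-P^{\mathcal E})W_{\ell,h+1}(z^\ell_h)\big|\lesssim\sqrt{L\varepsilon}.\tag{9}$$
Fix $h$. Write $z_i=z^i_h$ and $U_i=W_{i,h+1}/H$, so that $|U_i|\le1$. Define
$$\varsigma_i^2=P^{\mathcal E}|U_i|(z_i)+w_i(z_i)+\frac1L,\qquad B_{\ell i}=\mathbf 1_{G_\ell}\frac{(P^{\mathcal E_\ell}-P^{\mathcal E})U_i(z_i)}{\varsigma_i}.$$
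The matrix $B$ has rank at most $D$, and its entries are bounded by $2\sqrt L$.

On $G_\ell$, the pair $(\mathcal E,\mathcal E_\ell)$ is close at every $i\le\ell$. So both $P^{\mathcal E}U_i^2(z_i)$ and $P^{\mathcal E_\ell}U_i^2(z_i)$ are at most $\varsigma_i^2$. For distributions $p$ and $p'$, Cauchy–Schwarz gives
$$|(p-p')U|\le\|\sqrt p-\sqrt{p'}\|_2\Big(\sqrt{pU^2}+\sqrt{p'U^2}\Big).$$
Hence $B_{\ell i}^2\le8\,\mathbf 1_{G_\ell}\mathsf h^2_{z_i}(\mathcal E,\mathcal E_\ell)$ for $i\le\ell$. It follows that $\sum_{i<\ell}B_{\ell i}^2\le8\beta$ and $B_{\ell\ell}^2\le8$, and Lemma 3(i) gives $\sum_\ell B_{\ell\ell}^2\lesssim1$.

By (4) and (8), $\sum_\ell\mathbb E\varsigma_\ell^2\lesssim L\varepsilon$. Cauchy–Schwarz now gives $H\sum_\ell\mathbb E[\varsigma_\ell|B_{\ell\ell}|]\lesssim\sqrt{L\varepsilon}$. The events $G_\ell^c$ contribute $O_*(1/L)$. This proves (9).

### B.3 Freezing the dynamics

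For $z$ in layer $h$, let
$$g^{\mathcal F}(z)=r^{\mathcal F}(z)+P^{\mathcal F}V^\circ_{h+1}(z)\in[0,H].$$
In layer $h$, differences of these functions lie in $\Psi_h=\{K^r+K^PV^\circ_{h+1}:K\in\mathcal K_h\}$. This space has dimension at most $d_h$.

By (1) and (9), it remains to bound $\sum_{\ell,h}\mathbb E(g^{\mathcal E_\ell}-g^{\mathcal E})(z^\ell_h)$. On $G_\ell$ we have $|g^{\mathcal E_\ell}-g^{\mathcal E}|\le Hw_\ell$. There are two kinds of terms.

- Those with $w_\ell(z_h^\ell)>\varepsilon$ contribute $O_*(1/\varepsilon)$, by (4).
- The others are at most $H\varepsilon$ in absolute value on $G_\ell$. By (7), evaluating them under $\mathbb P^\circ_{\pi^\ell}$ instead of $\mathbb P^{\mathcal E}_{\pi^\ell}$ changes their total by $O_*(L\varepsilon^2)$.

Define
$$x^*=\mu^\circ_{\pi^*_{\mathcal E}},\qquad x_\ell=\mathbb E_\ell x^*,\qquad\Delta_\ell=g^{\mathcal E}-\mathbb E_\ell g^{\mathcal E},\qquad\mathcal Z_\ell=\{z:w_\ell(z)\le\varepsilon,\ x_\ell(z)>0\}.$$
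Since $\mathcal E$ and $\mathcal E_\ell$ are conditionally i.i.d.,
$$\mathbb E_\ell\big[\mu^\circ_{\pi^\ell}(z)(g^{\mathcal E_\ell}-g^{\mathcal E})(z)\big]=\mathbb E_\ell\big[(x^*-x_\ell)(z)\Delta_\ell(z)\big].$$
This vanishes when $x_\ell(z)=0$. Together with (5), we obtain
$$\mathfrak{BR}_L\le\sum_\ell\mathbb E\sum_{z\in\mathcal Z_\ell}(x^*-x_\ell)(z)\Delta_\ell(z)+O_*(L^{3/7}).\tag{10}$$

### B.4 An estimator from one episode

Let $\sigma(z)^2=1+\mathrm{Var}_{P^\circ(\cdot|z)}V^\circ_{h+1}$ and $v=(1+4\lambda_{\mathcal E^\circ})H$. Then $1\le\sigma\le H$ and $\sigma^2\le v$. By Lemma 4,
$$\sum_zx_\ell(z)\sigma(z)^2\le v.\tag{11}$$

Fix $\ell$. In each layer, restrict the space $\{\psi/\sigma:\psi\in\Psi_h\}$ to $\mathcal Z_\ell$ and choose an orthonormal basis in $L^2(x_\ell)$. Extend each basis function by zero to the other layers. For $z\in\mathcal Z_\ell$, let $u(z)$ be the vector of values of all basis functions at $z$.

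The numbers $\gamma(z)=x_\ell(z)\|u(z)\|^2$ are the diagonal entries of an orthogonal projection of rank at most $d$. Hence
$$0\le\gamma(z)\le1,\qquad\sum_z\gamma(z)\le d.\tag{12}$$
With $k(z,z')=\sigma(z)\langle u(z),u(z')\rangle/\sigma(z')$, expansion in the basis gives
$$\Delta_\ell(z)=\sum_{z'\in\mathcal Z_\ell}x_\ell(z')k(z,z')\Delta_\ell(z'),\qquad z\in\mathcal Z_\ell.\tag{13}$$
Let $\mathcal Z'_\ell=\{z\in\mathcal Z_\ell:\|u(z)\|^2\le R\}$. By (12), $x_\ell(\mathcal Z_\ell\setminus\mathcal Z_\ell')\le d/R$.

Let $b^\ell_h$ be the bit observed in layer $h$, and put
$$y_h=b^\ell_h+V^\circ_{h+1}(s^\ell_{h+1})-(\mathbb E_\ell g^{\mathcal E})(z^\ell_h).$$
For $z$ in layer $h$, define
$$\hat g_\ell(z)=k(z,z^\ell_h)\,y_h\ \text{ if }z,z^\ell_h\in\mathcal Z'_\ell,\qquad \hat g_\ell(z)=0\ \text{ otherwise}.$$
Then $\hat g_\ell$ is $\mathcal D_{\ell+1}$-measurable and $|\hat g_\ell|\le H^2R$.

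To bound its bias, let $\nu=\mathbb E_\ell[\mu^{\mathcal E}_{\pi^\ell}\mid\mathcal E]$ and $\bar\Delta=\max_{\mathcal Z_\ell}|\Delta_\ell|$. These satisfy
$$\mathbb E\|\nu-x_\ell\|_1\le2H\delta'_\ell,\qquad\bar\Delta\le H\big(\varepsilon+\mathbb P_\ell(G_\ell^c\mid\mathcal E)\big).$$
For $z\in\mathcal Z'_\ell$,
$$\mathbb E_\ell[\hat g_\ell(z)\mid\mathcal E]=\sum_{z'\in\mathcal Z'_\ell}\nu(z')k(z,z')\Delta_\ell(z').$$
Compare this with (13). By Bessel's inequality, the terms of (13) outside $\mathcal Z'_\ell$ sum to at most $H\|u(z)\|\bar\Delta\sqrt{d/R}$ in absolute value. Therefore
$$\big|\Delta_\ell(z)-\mathbb E_\ell[\hat g_\ell(z)\mid\mathcal E]\big|\lesssim\bar\Delta\Big(\min\{1,\|u(z)\|/\sqrt R\}+R\|\nu-x_\ell\|_1\Big).$$
The same bound holds on $\mathcal Z_\ell\setminus\mathcal Z'_\ell$, where $\hat g_\ell=0$ and the minimum equals $1$.

Multiply by $(x^*+x_\ell)(z)$ and sum over $z$ and $\ell$. Since $\mathbb E_\ell\sum_z(x^*+x_\ell)(z)\|u(z)\|\le2\sqrt{Hd}$, the expected total is
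$$O_*\big(L\varepsilon/\sqrt R+RL\varepsilon^2+R/L\big)=O_*(L^{3/7}).$$
So we may replace $\Delta_\ell$ by $\hat g_\ell$ in (10). Conditioning on $\mathcal D_{\ell+1}$ then replaces $x^*$ by $x_{\ell+1}$:
$$\mathfrak{BR}_L\le\sum_\ell\mathbb E\langle x_{\ell+1}-x_\ell,\hat g_\ell\rangle+O_*(L^{3/7}).\tag{14}$$

### B.5 The martingale bound

Let $q=1-1/\kappa\in[1/2,1)$. We choose an envelope $\bar x\ge x^*$ according to which term attains the minimum in $\kappa$.

- *Case 1:* if $SAH/d\le HC_{\rm cov}$, let $\bar x\equiv1$.
- *Case 2:* otherwise, let $\bar x(z)=\max_\pi\mu^\circ_\pi(z)$.

Put $c_z=\sigma(z)^{2q}\bar x(z)^{1-q}$, so that $c_z\ge x_\ell(z)^{1-q}$. Let $0<\eta\le1/(8H^2R)$ be a function of $\mathcal E^\circ$.

Wherever $x_\ell(z)>0$, Lemma 5 with $t=\eta\hat g_\ell(z)/c_z$ gives
$$(x_{\ell+1}-x_\ell)(z)\,\hat g_\ell(z)\le\frac{c_z}\eta\mathsf B\big(x_{\ell+1}(z),x_\ell(z)\big)+2\eta\frac{x_\ell(z)^{2-q}}{c_z}\hat g_\ell(z)^2.\tag{15}$$
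Coordinates with $x_\ell(z)=0$ stay at zero and contribute nothing.

**The first term.** Each $x_\ell(z)$ is a martingale, so the terms $\mathsf B$ telescope in expectation given $\mathcal D_{n+1}$. By Hölder's inequality and (11), the expected total of $c_z\mathsf B$ is at most
$$\frac1{q(1-q)}\sum_z\big(\sigma(z)^2x_{n+1}(z)\big)^q\bar x(z)^{1-q}\le2\kappa v^q\Big(\sum_z\bar x(z)\Big)^{1-q}=:\mathsf P.$$

**The second term.** We can write
$$\sum_z\frac{x_\ell(z)^{2-q}}{c_z}\hat g_\ell(z)^2=\sum_h\Omega(z^\ell_h)y_h^2,\qquad\Omega(z')=\sum_{z\in\mathcal Z'_\ell}\frac{x_\ell(z)^{2-q}}{c_z}k(z,z')^2,$$
with $\Omega=0$ outside $\mathcal Z'_\ell$. Orthonormality gives $\Omega\le H^2R$. So evaluating this sum under $\mathbb P^\circ_{\pi^\ell}$ instead of $\mathbb P^{\mathcal E}_{\pi^\ell}$ causes an error of expected size $O_*(R\delta'_\ell)$.

Under that law, averaged over $\pi^\ell$, the pair $z'$ is visited with probability $x_\ell(z')$. Given the visit, $y_h^2$ has mean at most $\sigma(z')^2+(g^\circ-\mathbb E_\ell g^{\mathcal E})(z')^2$. The last square contributes another $O_*(R\delta'_\ell)$, because (3) gives
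$$\mathbb E\sum_{z'}x_\ell(z')\,|g^\circ-\mathbb E_\ell g^{\mathcal E}|(z')\le2H^2\delta'_\ell.$$
By orthonormality, what remains is
$$\sum_{z'}x_\ell(z')\Omega(z')\sigma(z')^2\le\sum_{z\in\mathcal Z_\ell}\Big(\frac{\sigma(z)^2x_\ell(z)}{\bar x(z)}\Big)^{1-q}\gamma(z)\le\mathsf S.$$
In Case 1 we may take $\mathsf S=v^{1-q}d^q$, by Hölder's inequality, (11) and (12). In Case 2 we may take $\mathsf S=v^{1-q}d$, since $\sigma^2\le v$ and $x_\ell\le\bar x$.

**Conclusion.** In both cases $\mathsf S\ge1$, and
$$\mathsf P\mathsf S\le2\kappa vd\,\min\{SAH/d,HC_{\rm cov}\}^{1/\kappa}\le2e\kappa vd.$$
In particular $\mathsf P\lesssim1$. Choose $\eta=\min\{\sqrt{\mathsf P/(2L\mathsf S)},\,1/(8H^2R)\}$, so that surely $\eta\lesssim L^{-1/2}$. Summing (15) and using (7),
$$\begin{aligned}\sum_\ell\mathbb E\langle x_{\ell+1}-x_\ell,\hat g_\ell\rangle&\le\mathbb E\big[\mathsf P/\eta+2\eta L\mathsf S\big]+O_*(\sqrt LR\varepsilon)\\&\le4\,\mathbb E\sqrt{e\kappa vdL}+O_*(R+\sqrt LR\varepsilon).\end{aligned}$$
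The last error is $O_*(L^{3/7})$. Since $\mathbb Ev=(1+4\lambda)H$ and $4\sqrt e<7$, Jensen's inequality and (14) prove the theorem. ∎

## C Proof of Theorem 2

Fix an integer $n\ge1$, and let TS continue beyond episode $L$. For a path $\tau=(z_1,\dots,z_h)$ from the initial state, define
$$p(\tau)=\mathbf 1\{\pi^*_{\mathcal E}\text{ takes the actions of }\tau\},\qquad t(\tau)=\prod_{j<h}P^{\mathcal E}(s_{j+1}|z_j).$$
Let $p_\ell=\mathbb E_\ell p$ and $t_\ell=\mathbb E_\ell t$. These are $[0,1]$-valued martingales in $\ell$. They describe three laws:

- given $\mathcal E$, the path $X_{\le h}$ has law $tp$;
- given $(\mathcal E,X,\mathcal D_\ell)$, the first $h$ pairs of episode $\ell$ have law $tp_\ell$;
- given $\mathcal D_\ell$ alone, those pairs have law $\nu_\ell=t_\ell p_\ell$.

### C.1 Stable paths

For $i\ge\ell$, let $\chi_{\ell,i}(\tau)$ be the indicator that
$$\tfrac14p_\ell(\tau)\le p_i(\tau)\le4p_\ell(\tau)\quad\text{and}\quad\tfrac14t_\ell(\tau)\le t_i(\tau)\le4t_\ell(\tau).$$
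We claim that for every lag $j\ge0$,
$$\sum_{\ell\le L}\mathbb P\big(\chi_{\ell,\ell+j}(X_{\le h})=0\big)\le9j\Lambda.\tag{16}$$

This is trivial for $j=0$. Otherwise, let $y$ be $p$ or $t$, and follow $y_i(\tau)$ along a finite progression with step $j$ that ends at time $i_1$. Let $N(\tau)$ count the steps at which the value changes by more than a factor of $4$.

For every $x\ge0$,
$$\sqrt x\,(5/4)^{\mathbf 1\{x\notin[1/4,4]\}}\le\frac{1+x}2.$$
Applying this to the successive ratios of the martingale gives $\mathbb E\big[\sqrt{y_{i_1}(\tau)}\,(5/4)^{N(\tau)}\big]\le1$. Moreover,
$$\mathbb P_{i_1}(X_{\le h}=\tau)\le y_{i_1}(\tau)\le\sqrt{y_{i_1}(\tau)}.$$
Summing over $\tau$ gives $\mathbb E(5/4)^{N(X_{\le h})}\le(SA)^H$. By Jensen's inequality, $\mathbb EN(X_{\le h})\le4.5\Lambda$. There are two martingales and $j$ progressions, which proves (16).

### C.2 The surrogate error on the optimal path

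Let $e_{\ell,h}=|K_{\ell,h}(X_h)|$ and $d_h'=2d_h\log(1+4n^2d_h)$. We construct a $\mathcal D_\ell$-measurable function $a_{\ell,h}\ge0$ on paths of length $h$, and a random variable $\xi_{\ell,h}\ge0$, such that
$$\mathbb E_\ell[e_{\ell,h}\mid X_{\le h}]\le4a_{\ell,h}(X_{\le h})+\xi_{\ell,h},\tag{17}$$
$$\sum_\tau\nu_\ell(\tau)a_{\ell,h}(\tau)\le\frac{16d_h'}n,\qquad\sum_{\ell\le L}\mathbb E\xi_{\ell,h}\le19n\Lambda+\frac{Ld_h}n.\tag{18}$$
If $d_h=0$, take both to be zero. Otherwise fix $\ell$ and $h$, and write $\tau^i$ for the first $h$ pairs of episode $i$. Define
$$N_i(K)=\sum_{\ell\le j<i}\chi_{\ell,j}(\tau^j)\,|K(z^j_h)|^2,\qquad c_i(z)=\max_K\min\Big\{1,\frac{|K(z)|^2}{1/n+N_i(K)}\Big\},$$
where the maximum is over $K\in\mathcal K_h$ with $\max_z|K(z)|\le2$. Considering separately whether the fraction exceeds $1$, we see that every such $K$ satisfies
$$|K(z)|\le2c_i(z)+1/n+N_i(K).\tag{19}$$
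Apply Lemma 3(ii) to the episodes with $\chi_{\ell,i}(\tau^i)=1$, using the maximizers scaled by $\sqrt n$. This gives
$$\sum_{\ell\le i<\ell+n}\chi_{\ell,i}(\tau^i)\,c_i(z_h^i)\le d_h'.\tag{20}$$

For a path $\tau$ that ends at $z$, put
$$\bar c(\tau)=\frac1n\sum_{\ell\le i<\ell+n}\chi_{\ell,i}(\tau)c_i(z)\in[0,1],\qquad a_{\ell,h}(\tau)=\mathbb E_\ell\bar c(\tau).$$
The functions $\chi_{\ell,i}$ and $c_i$ are $\mathcal D_i$-measurable, and $\nu_\ell\le16\nu_i$ wherever $\chi_{\ell,i}=1$. Hence
$$\sum_\tau\nu_\ell(\tau)a_{\ell,h}(\tau)\le\frac{16}n\,\mathbb E_\ell\sum_{\ell\le i<\ell+n}\chi_{\ell,i}(\tau^i)c_i(z^i_h).$$
By (20), this proves the first part of (18).

Next, average (19) over $i$, with $K=K_{\ell,h}$ and $z=X_h$:
$$e_{\ell,h}\le2\bar c(X_{\le h})+\frac2n\sum_{\ell\le i<\ell+n}\big(1-\chi_{\ell,i}(X_{\le h})\big)+\frac1n+N_{\ell+n}(K_{\ell,h}).\tag{21}$$
Let $\mathsf{KL}(\tau)$ be the relative entropy of the law of $\mathcal D_{\ell+n}$ under $\mathbb P_\ell(\cdot\mid X_{\le h}=\tau)$ with respect to its law under $\mathbb P_\ell$. The variational inequality for relative entropy, together with $e^x\le1+2x$ on $[0,1]$, gives
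$$\mathbb E_\ell[\bar c(\tau)\mid X_{\le h}=\tau]\le\mathsf{KL}(\tau)+\log\mathbb E_\ell e^{\bar c(\tau)}\le\mathsf{KL}(\tau)+2a_{\ell,h}(\tau).$$
So (17) holds when $\xi_{\ell,h}$ is $2\mathsf{KL}(X_{\le h})$ plus the conditional mean of the last three terms of (21). We sum the expectations of these four terms over $\ell\le L$.

1. We have $\mathbb E\,\mathsf{KL}(X_{\le h})=\mathbb I(X_{\le h};\mathcal D_{\ell+n}\mid\mathcal D_\ell)$. Each episode lies in at most $n$ windows, so the first term contributes at most $2n\Lambda$.
2. By (16), the second contributes at most $9n\Lambda$.
3. The third contributes $L/n$.
4. Given $(\mathcal E,X,\mathcal D_j)$ with $j\ge\ell$, the pair $K_{\ell,h}$ is determined and $\tau^j$ has law $tp_j$. Since $\chi_{\ell,j}\,tp_j\le4tp_\ell$, we get $\mathbb EN_{\ell+n}(K_{\ell,h})\le4nI_{\ell,h}$. By Lemma 2, the fourth contributes at most $8n\Lambda$.

This proves the second part of (18).

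### C.3 From surrogate error to regret

Fix $\ell$ and condition on $\mathcal D_\ell$. Inequality (18) controls $a_{\ell,h}$ on the path of TS, while (17) involves it on $X$. To compare the two, we discount paths by
$$\omega_h(\tau)=\prod_{j\le h}\big(1-\min\{1,8a_{\ell,j}(\tau_{\le j})\}\big),\qquad\omega_0=1.$$
Define
$$f=1-\sum_\tau\nu_\ell(\tau)\omega_H(\tau),\qquad f^*=1-\mathbb E_\ell\omega_H(X),$$
$$\Xi=\sum_h\mathbb E_\ell[\omega_h(X)e_{\ell,h}],\qquad\xi=\sum_h\mathbb E_\ell\xi_{\ell,h}.$$
By (18), $f\le128\sum_hd_h'/n$.

Let $\bar{\mathcal E}$ be the posterior mean environment, with transitions and mean rewards $(\bar P_h,\bar r_h)$. For $1\le h\le H+1$, *experiment $h$* draws $\mathcal E$ from the posterior and runs $\pi^*_{\mathcal E}$. It uses the layers of $\mathcal E$ before $h$ and those of $\bar{\mathcal E}$ from $h$ on.

Experiment $H+1$ generates $X$ and has expected return $\mathbb E_\ell V_1^{\mathcal E}$. By independence of the layers, experiment $1$ has path law $\nu_\ell$ and expected return $\mathbb E_\ell V^{\mathcal E}_{1,\pi^\ell}$.

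Consider the discounted return, in which the reward of layer $j$ is multiplied by $\omega_j$. Passing from experiment $h$ to experiment $h+1$ changes its expectation by
$$\mathbb E_\ell\Big[\omega_h(X)\big\{r_h-\bar r_h+(P_h-\bar P_h)W\big\}(X_h)\Big].$$
Here $W(s')\in[0,H]$ is the discounted continuation value of $\pi^*_{\mathcal E}$ in $\bar{\mathcal E}$. It depends only on $X_{\le h}$ and $\theta_{h+1},\dots,\theta_H$.

Conditioning on $(\theta_{-h},X_{\le h})$ therefore turns the expression in braces into $K^r_{\ell,h}+K^P_{\ell,h}W$. The change is thus at most $H\,\mathbb E_\ell[\omega_h(X)e_{\ell,h}]$, and the total change over all $h$ is at most $H\Xi$. The same argument applied to $\omega_H$, where $W\in[0,1]$, gives
$$f^*\le f+\Xi.\tag{22}$$

Since $\omega_h=0$ when $8a_{\ell,h}\ge1$, we have $4\omega_ha_{\ell,h}\le(\omega_{h-1}-\omega_h)/2$. So (17) gives $\Xi\le f^*/2+\xi$. Combining this with (22),
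$$\Xi\le f+2\xi,\qquad f^*\le2f+2\xi.$$
Discounting lowers the expected return of experiment $H+1$ by at most $Hf^*$, and it cannot raise that of experiment $1$. The conditional regret is therefore at most $H(f^*+\Xi)\le H(3f+4\xi)$. Summing over $\ell$ and using (18),
$$\mathfrak{BR}_L\le H\Big(\frac{768\,Ld\log(1+4n^2d)+4Ld}n+76\,nH\Lambda\Big).$$
If $L\le\max\{d,H\Lambda\}$, the theorem follows from $\mathfrak{BR}_L\le HL$. Otherwise, take $n=\big\lceil\sqrt{dL\log(2L)/(H\Lambda)}\,\big\rceil$. The right side is then $O\big(H\sqrt{dLH\Lambda\log(2L)}\big)$, which is the claimed bound. ∎

## D Proof of Theorem 3

The construction places hypercube bandits, as in Zhou et al. (2021), at randomly chosen states of a chain that resets at rate $1/\lambda_0$.

**The class.** The states are $+$, $-$, and the *contexts* $1,\dots,S_0$. The actions are $a\in\{-1,1\}^k$. The initial state is $-$. The reward is $1$ at $+$ and $0$ elsewhere.

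From $+$ or $-$, the chain moves to a uniformly random context with probability $1/\lambda_0$, and otherwise stays. From context $i$ in layer $h$, it moves to $+$ with probability $\frac12+\langle a,\vartheta_{h,i}\rangle$, and otherwise to $-$. The parameters range over $\vartheta_{h,i}\in[-\frac1{4k},\frac1{4k}]^k$.

This class is convex, with $d=d_{l_1}=S_0kH$ and $\kappa\le2+\log(3\cdot2^k)\le4k$. It is both a linear and a finite mixtures class, with $d_f,m\le S_0k+3$.

**Value diameter.** The Bellman equation gives
$$V_h(+)-V_h(-)=\lambda_0\big(1-(1-1/\lambda_0)^{H-h+1}\big)\le\lambda_0.\tag{23}$$
Put $\zeta_h=V_h(-)-V_{h+1}(-)$. Then $V_h(i)-V_h(-)\in[-\zeta_h,\lambda_0-\zeta_h]$ for every context $i$. Also, $\zeta_h$ is $1/\lambda_0$ times the average of $V_{h+1}(i)-V_{h+1}(-)$ over contexts.

Hence $|\zeta_h|\le1+|\zeta_{h+1}|/2$. Since $\zeta_H=0$, we get $|\zeta_h|\le2$ for all $h$. It follows that $\lambda_{\mathcal E}\le\lambda_0+4$.

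**Regret.** Let $\epsilon=\sqrt{S_0\lambda_0/(44L)}\le1/(4k)$. Under the prior, all coordinates $\vartheta_{h,i,j}$ are independent and uniform on $\{-\epsilon,\epsilon\}$.

The probability $\alpha_h$ of being at a context in layer $h$ satisfies $\alpha_1=0$ and $\alpha_{h+1}=(1-\alpha_h)/\lambda_0$. This holds for every policy and every parameter. So $\frac1{2\lambda_0}\le\alpha_h\le\frac1{\lambda_0}$ for $h\ge2$, and each context is visited with probability $\alpha_h/S_0$.

Fix $(h,i,j)$ with $2\le h\le H-\lambda_0$, and condition on all other coordinates. A visit to context $i$ in layer $h$ contributes at most $4\epsilon^2/(3/16)\le22\epsilon^2$ to the relative entropy between the two signs. So the two laws of $\mathcal D_\ell$ have relative entropy at most $22\epsilon^2L/(S_0\lambda_0)=1/2$. By Pinsker's inequality, their total variation is at most $1/2$.

Given $\mathcal D_\ell$, the law of episode $\ell$ up to its action in layer $h$ does not depend on this sign. The probability of visiting $i$ in layer $h$ and choosing $a_j$ with the wrong sign is therefore at least
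$$\frac{\alpha_h}{S_0}\cdot\frac12\Big(1-\frac12\Big)\ge\frac1{8S_0\lambda_0}.$$
By (23), each wrong coordinate adds $2\epsilon\,(V_{h+1}(+)-V_{h+1}(-))\ge\epsilon\lambda_0$ to the suboptimality gap of the action.

There are at least $H/2$ admissible layers, and the regret is the expected sum of the gaps. It is thus at least
$$L\cdot\frac H2\cdot S_0k\cdot\frac{\epsilon\lambda_0}{8S_0\lambda_0}=\frac{Hk\sqrt{S_0\lambda_0L}}{16\sqrt{44}}\ge\frac{\sqrt{\lambda_0kdT}}{107}.\qquad\blacksquare$$

## E Useful lemmas

The first lemma is a scale-free form of the elliptical potential lemma (Abbasi-Yadkori et al., 2011).

**Lemma 3.**

(i) If an $n\times n$ matrix $B$ has rank at most $j$ and entries bounded by $M$ in absolute value, then
$$\sum_{t=1}^n\min\Big\{1,\frac{B_{tt}^2}{1+\sum_{i<t}B_{ti}^2}\Big\}\le2j\log(1+njM^2).$$

(ii) Let $K_1,\dots,K_n\in\mathcal K_h$ satisfy $\max_z|K_t(z)|\le M$, and let $z_1,\dots,z_n$ lie in layer $h$. Then
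$$\sum_{t=1}^n\min\Big\{1,\frac{|K_t(z_t)|^2}{1+\sum_{i<t}|K_t(z_i)|^2}\Big\}\le2d_h\log(1+nd_hM^2).$$

*Proof.* (i) We may assume the rank is exactly $j\ge1$. Choosing $j$ columns of maximal volume gives $B_{ti}=\langle y_t,x_i\rangle$ with $\|y_t\|_\infty\le M$ and $\|x_i\|_\infty\le1$.

Let $\Sigma_t=I/(jM^2)+\sum_{i<t}x_ix_i^\top$. Then $y_t^\top\Sigma_ty_t\le1+\sum_{i<t}B_{ti}^2$. By Cauchy–Schwarz, the $t$-th summand is at most
$$\min\{1,x_t^\top\Sigma_t^{-1}x_t\}\le2\log(1+x_t^\top\Sigma_t^{-1}x_t)=2\log\frac{\det\Sigma_{t+1}}{\det\Sigma_t}.$$
The sum telescopes. The arithmetic–geometric mean inequality gives $\det\Sigma_{n+1}/\det\Sigma_1\le(1+njM^2)^j$.

(ii) For $F=(W,s)$ with $W\in[0,1]^S$ and $s\in\{-1,1\}$, write $KF=K^PW+sK^r$. Then $|KF(z)|\le|K(z)|$, and some $F_t$ satisfies $K_tF_t(z_t)=|K_t(z_t)|$.

The matrix $(K_tF_i(z_i))_{t,i}$ has rank at most $\dim\mathcal K_h$. The matrix $(K_tF_t(z_i))_{t,i}$ has rank at most $\dim\Phi_h$. Apply (i) to the one with the smaller bound. ∎

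**Lemma 4.** For every environment $\mathcal F$ and every policy $\pi$,
$$\sum_{z=(h,s,a)}\mu^{\mathcal F}_\pi(z)\,\mathrm{Var}_{P^{\mathcal F}(\cdot|z)}V^{\mathcal F}_{h+1}\le4\lambda_{\mathcal F}H.$$

*Proof.* Drop the superscripts, and let $U_h=V_h-\min V_h\in[0,\lambda_{\mathcal F}]$. Let $\mathrm{gap}(z)=V_h(s)-r(z)-PV_{h+1}(z)\ge0$. Since $\min V_h\ge\min V_{h+1}$,
$$U_h(s)-PU_{h+1}(z)\le1+\mathrm{gap}(z).$$
Shifting the index and using $U_{H+1}=0$, the sum of the variances is at most
$$\mathbb E_\pi\sum_h\big[U_h(s_h)^2-(PU_{h+1}(z_h))^2\big]\le2\lambda_{\mathcal F}\,\mathbb E_\pi\sum_h\big(1+\mathrm{gap}(z_h)\big).$$
The gaps have expected sum $V_1-V_{1,\pi}\le H$. ∎

**Lemma 5.** Let $q\in[1/2,1)$ and $\psi(x)=-x^q/(q(1-q))$. Put $\mathsf B(x',x)=\psi(x')-\psi(x)-\psi'(x)(x'-x)$. If $x>0$, $x'\ge0$ and $|t|x^{1-q}\le1/8$, then
$$t(x'-x)\le\mathsf B(x',x)+2t^2x^{2-q}.$$

*Proof.* Put $y=x'/x$, so that $\mathsf B(x',x)=x^q\mathsf B(y,1)$. On $(0,2]$ we have $\psi''\ge1/4$, so $\mathsf B(y,1)\ge(y-1)^2/8$ for $y\le2$. By convexity, $\mathsf B(y,1)\ge(y-1)/8$ for $y\ge2$.

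Hence $a(y-1)\le\mathsf B(y,1)+2a^2$ whenever $|a|\le1/8$. Take $a=tx^{1-q}$ and multiply by $x^q$. ∎

## F Posterior consistency

We need consistency only at the pairs already visited, where it holds in finite time and without assumptions. The proof combines a standard likelihood argument (see Zhang, 2006) with the transfer of confidence sets to posterior samples (Osband et al., 2013). The notation is that of Appendix B.

**Lemma 6.** Let $N=(1+4TL^2)^D$ and $\beta=3\log(NL^2)+6$. For each $\ell\le L$, with probability at least $1-4L^{-2}$,
$$\sum_{i<\ell}\sum_h\mathsf h^2_{z^i_h}(\mathcal E,\mathcal E_\ell)\le\beta.$$

*Proof.* The pairs $(P^{\mathcal F},r^{\mathcal F})$ with $\mathcal F\in\Theta$ lie in an affine space of dimension at most $D$. They have diameter at most $2$ in the norm $\max_z|K(z)|$. By a volume argument, they have an $\alpha$-net of size at most $N$, where $\alpha=1/(TL^2)$. Let $[\mathcal F]$ be the net point nearest to $\mathcal F$, with ties broken in a fixed way.

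Let $o^i_h$ be the bit and next state observed after $z^i_h$. Say that a net point $\mathcal F$ *passes* if it gives positive probability to all outcomes before episode $\ell$ and, for every net point $\mathcal F'$,
$$\sum_{i<\ell}\sum_h\Big[\frac12\log\frac{J^{\mathcal F'}(o^i_h|z^i_h)}{J^{\mathcal F}(o^i_h|z^i_h)}+\mathsf h^2_{z^i_h}(\mathcal F,\mathcal F')\Big]\le\log(NL^2).\tag{24}$$
When the outcomes are drawn from $\mathcal F$, the exponential of the left side is a supermartingale, because $(1-\mathsf h^2)e^{\mathsf h^2}\le1$. By Markov's inequality and a union bound, $\mathcal F$ then passes with probability at least $1-L^{-2}$.

Given $\mathcal E$, couple each outcome with a draw from $J^{[\mathcal E]}(z^i_h)$. By (2), the two can be made to differ with probability at most $\alpha$. Hence $[\mathcal E]$ passes with probability at least $1-L^{-2}-T\alpha=1-2L^{-2}$. The set of passing points is $\mathcal D_\ell$-measurable, so the same holds for $[\mathcal E_\ell]$.

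Suppose both pass. Add (24) for the two orders of this pair. The logarithms cancel, leaving
$$\sum_{i<\ell}\sum_h\mathsf h^2_{z^i_h}([\mathcal E],[\mathcal E_\ell])\le\log(NL^2).$$
Finally, the triangle inequality for $\mathsf h$ and the bound $\mathsf h^2\le\mathrm{TV}$ give
$$\mathsf h^2_z(\mathcal E,\mathcal E_\ell)\le3\,\mathsf h^2_z([\mathcal E],[\mathcal E_\ell])+6\alpha.$$
Summing over at most $T$ steps proves the lemma. ∎
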